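\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\avg}{\mathop{\mathrm{avg}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Parallel Acceleration of the Bregman Proximal Gradient Algorithm for Separable Kernels on a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine how far the $\mathcal{O}(1/k)$ rate of the Bregman proximal gradient algorithm can be improved by parallel gradient evaluations when the kernel $h$ is separable and the domain is a box. We minimize $f+g$, where $f$, $g$ and $h-f$ are convex, $h$ is continuously differentiable on the closed box, and $g$ is finite at its center. For every such kernel, we obtain the error $\mathcal{O}(\Theta/k^{4/3})$ after a logarithmic warm-up and $k$ rounds of gradient evaluations. Here $\Theta$ is the Bregman diameter of the box, up to a factor of two. The batch size is polynomial in $k$ and independent of the dimension. If $f(x)=\phi(Ax)$, a round needs only four matrix--vector products. We prove that the exponent $4/3$ is optimal in high dimension, even for randomized black-box algorithms. More generally, the optimal exponent is $4/(3-\nu)$ when the scalar kernels have $\nu$-H\"older derivatives. With one black-box gradient per round, our lower bound excludes the rate $1/k^2$, but it remains open whether $1/k$ can be improved for all separable kernels.
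\end{abstract}

\section{Introduction}\label{sec:intro}

Bregman distances allow first-order methods to handle objectives whose curvature varies widely over the domain. We are concerned with the composite convex problem
\begin{flalign}
\textbf{(P)}\quad \min_{x\in C}~\{F(x):=f(x)+g(x)\},
\end{flalign}
where $f$ is differentiable and is accessed through its gradient, and $g$ is a known, possibly non-smooth, regularizer. Given a kernel $h$ with Bregman distance $D_h$, the Bregman proximal gradient algorithm performs the step
\begin{flalign}
\text{(PGA-$\mathcal{B}$)}\quad x_{k+1}=\argmin_{x\in C}\left\{g(x)+\inner{\nabla f(x_k)}{x}+D_h(x,x_k)\right\},
\end{flalign}
in which the step size is absorbed into $h$. It converges at the rate $\mathcal{O}(1/k)$ whenever $\ell:=h-f$ is convex \cite{BDX,BBT,LFN}. Zhou, Liang and Shen \cite{ZLS} explained this by identifying PGA-$\mathcal{B}$ with the proximal point algorithm of \cite{CT} for the kernel $\ell$. Their bound is $F(x_k)-F^*\le D_\ell(x^*,x_0)/k$, and it needs no symmetry property of $D_h$.

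Can the convexity of $\ell$ alone support a faster rate? In general it cannot. An $\Omega(1/k)$ lower bound was proved in \cite{DTAB} for a non-separable kernel that is constructed together with the objective, and in \cite{AO} for the entropy on the simplex. The known accelerated guarantees rely on further conditions, such as strong convexity of $h$ together with a Lipschitz gradient \cite{AT,Tseng}, triangle scaling \cite{HRX}, or conditions on the dual geometry \cite{YTT}. These results leave open the setting in which PGA-$\mathcal{B}$ is easiest to implement: a separable kernel $h(x)=\sum_ih_i(x_i)$ on a box. All the example kernels in \cite{ZLS} are separable.

We settle this question for the number of \emph{rounds}, where a round is a batch of gradient evaluations that can be made in parallel. Scale the box to $[-1,1]^n$. Let $\theta_i$ be a $\nu$-H\"older constant of $h_i'$, and put $\Theta=\sum_i\theta_i$. The value $\nu=0$ is allowed and covers every separable kernel that is continuously differentiable on the box. Our results are the following.
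\begin{enumerate}
\item If $g$ is finite at the center of the box, then $\mathcal{O}((\Theta/\epsilon)^{(3-\nu)/4})$ rounds and a logarithmic warm-up suffice for accuracy $\epsilon$ (Theorem~\ref{thm:upper}). The algorithm is deterministic, and neither its number of rounds nor its batch size depends on $n$.
\item In high dimension, this number of rounds is optimal up to an absolute constant (Theorem~\ref{thm:lower}). The optimal rate is thus $k^{-4/3}$ over all separable kernels. For the fixed kernel $\frac1n\sum_i|x_i|^p$ with $1<p\le2$, it is $k^{-4/(4-p)}$, up to a factor depending on $p$.
\item The gain is not a general benefit of batching. On the simplex with the entropy kernel, batches of dimension-free size leave the $\Omega(1/k)$ barrier in place (Proposition~\ref{prop:simplex}).
\end{enumerate}
The best earlier dimension-free exponent known to us for this class is $\max\{1,(1+3\nu)/2\}$, attained by PGA-$\mathcal{B}$ or by the fast gradient method for H\"older gradients \cite{Nes}. The exponent $4/(3-\nu)$ is strictly larger for every $\nu<1$. The price is a larger total number of black-box gradient evaluations. When $f(x)=\phi(Ax)$, however, the whole batch shares four matrix--vector products, so the gain also holds for the sequential count of such products.

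The algorithm optimizes over line segments instead of points. Smoothing followed by acceleration is the approach of \cite{DBW} to parallel non-smooth optimization, where the bounds depend on the dimension. Here the convexity of $\ell$ makes an average along a single segment sufficient. The widths of the segment are controlled by a logarithmic barrier, as the scale parameters are in variational inference \cite{CB}. The inner loop is the accelerated scheme of \cite{AT,Tseng}, with an inexact model as in \cite{DGN}. The lower bound combines the shifted maximum of \cite{Nem} with the idea of a wall function from \cite{BJLLS}. The new difficulty is to make both of them smooth relative to one separable kernel.

Section~\ref{sec:segment} develops the smoothing, and Section~\ref{sec:algo} presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclude} lists what remains open.

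\section{Smoothing along Segments}\label{sec:segment}
\subsection{Preliminaries on Separable Kernels}

For a differentiable function $h$, write $D_h(x,y)=h(x)-h(y)-\inner{\nabla h(y)}{x-y}$. Absolute values and inequalities between vectors are coordinatewise, $\one$ is the all-ones vector, and $a_+=\max\{a,0\}$. A coordinatewise affine map takes any compact box with non-empty interior to $C=[-1,1]^n$ and preserves Bregman distances. We therefore work on this cube.

\begin{assum}\label{assum:main}
For some $\nu\in[0,1]$ and $\theta_1,\ldots,\theta_n>0$, with $\Theta:=\sum_i\theta_i$:
\begin{enumerate}
\item $h(x)=\sum_ih_i(x_i)$, where each $h_i$ is strictly convex and continuously differentiable on $[-1,1]$, and $|h_i'(b)-h_i'(c)|\le\theta_i|b-c|^\nu$ for $b\ne c$;
\item $f$ is continuously differentiable on $C$, and both $f$ and $\ell=h-f$ are convex on $C$;
\item $g:C\to(-\infty,+\infty]$ is convex and lower semicontinuous, and $g(0)<\infty$.
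\end{enumerate}
\end{assum}

We fix a minimizer $x^*$ of \textbf{(P)} and write $F^*=F(x^*)$. The convexity of $\ell$ is used only through the inequality $D_f\le D_h$.

\begin{example}[Arbitrary Separable Kernel]\label{ex:any}
The H\"older condition always holds with $\nu=0$ and $\theta_i=h_i'(1)-h_i'(-1)$. In this case $2\Theta=D_h(\one,-\one)+D_h(-\one,\one)$, and $\Theta\le\max_{x,y\in C}D_h(x,y)\le2\Theta$.
\end{example}

\begin{example}[Power Kernel]\label{ex:power}
For $h(x)=\frac1n\sum_i|x_i|^p$ with $1<p\le2$, one can take $\nu=p-1$ and $\Theta=4$.
\end{example}

\begin{example}[Entropies]\label{ex:entropy}
Take $\nu=0$ and the box $\prod_i[\rho b_i,b_i]$, where $b>0$ and $0<\rho<1$. The kernel $\sum_ic_ix_i\log x_i$ with $c>0$ has $\Theta\le\frac12\inner{c}{b}\log(1/\rho)$. Burg's entropy $-\sum_i\log x_i$ has $\Theta=n(1-\rho)^2/(2\rho)$. Our bound is therefore useful very close to the boundary of the orthant for the first kernel, but not for the second.
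\end{example}

Let $\mu_i$ be the non-negative measure $dh_i'$ on $[-1,1]$. An interval of length $l$ has $\mu_i$-measure at most $\theta_il^\nu$. Taylor's formula expresses $D_{h_i}(b',b)$ as the integral of $|b'-c|$ against $\mu_i$ over the points $c$ between $b$ and $b'$. Hence, whenever the arguments lie in $[-1,1]$,
\begin{align}
D_{h_i}(b',b)&\le\int(d-|c-b|)_+\,\mu_i(dc)\qquad\text{if }|b'-b|\le d,\label{eq:tent1}\\
D_{h_i}(b+d,b)+D_{h_i}(b-d,b)&=\int(d-|c-b|)_+\,\mu_i(dc)\qquad\text{if }d\ge0.\label{eq:tent2}
\end{align}

\subsection{Connecting Relative Smoothness to Euclidean Smoothness}

A pair $z=(x,s)$ in the convex set
\[
Z:=\{(x,s)\in\RR^n\times\RR^n:~s\ge0,~|x|+s\le\one\}
\]
represents the segment $[x-s,x+s]\subset C$. Given an integer $M\ge1$, let $t_l=-1+(2l-1)/M$ for $l=1,\ldots,M$, and define
\begin{flalign}
\Phi(x,s):=\frac1M\sum_{l=1}^Mf(x+t_ls),\qquad\Psi(x,s):=\Phi(x,s)+g(x).
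\end{flalign}
Both functions are convex on $Z$, and $\nabla\Phi$ is obtained from one round of $M$ gradient evaluations. The nodes $t_l$ are symmetric about zero, so Jensen's inequality gives $\Psi(x,s)\ge F(x)$. For $s>0$, define a weighted Euclidean norm on pairs by
\[
\|(v,v')\|_s^2:=\sum_i\theta_is_i^{\nu-1}\big(v_i^2+v_i'^2\big).
\]
The first lemma says that $\Phi$ is smooth in this norm, up to a small error, wherever the curvature of $h$ may be concentrated.

\begin{lemma}\label{lem:smooth}
For all $z=(x,s)\in Z$ with $s>0$ and all $z'=(x',s')\in Z$,
\[
D_\Phi(z',z)\le6\|z'-z\|_s^2+4\Theta/M^2 .
\]
\end{lemma}
\begin{proof}
Since $D_f\le D_h$, we have $D_\Phi(z',z)\le\sum_iE_i$, where
\[
E_i:=\frac1M\sum_lD_{h_i}(x_i'+t_ls_i',\,x_i+t_ls_i).
\]
Put $d=|x_i'-x_i|+|s_i'-s_i|$, which bounds the difference between the two arguments of each term. If $d\ge s_i$, then $E_i\le\theta_id^{1+\nu}\le\theta_is_i^{\nu-1}d^2$.

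Suppose that $d<s_i$. The points $x_i+t_ls_i$ are equally spaced with spacing $2s_i/M$. The function $b\mapsto(d-|c-b|)_+$ is unimodal, with integral $d^2$ and maximum $d$. Therefore
\[
\frac1M\sum_l\big(d-|c-x_i-t_ls_i|\big)_+\le\frac{d^2}{2s_i}+\frac dM .
\]
The left side vanishes unless $|c-x_i|\le2s_i$, and the set of such $c$ has $\mu_i$-measure at most $4\theta_is_i^\nu$. By \eqref{eq:tent1}, $4d/M\le d^2/s_i+4s_i/M^2$ and $s_i\le1$,
\[
E_i\le\theta_is_i^\nu\Big(\frac{2d^2}{s_i}+\frac{4d}M\Big)\le3\theta_is_i^{\nu-1}d^2+\frac{4\theta_i}{M^2}.
\]
Finally, use $d^2\le2(x_i'-x_i)^2+2(s_i'-s_i)^2$ and sum over $i$. \qed
\end{proof}

Smoothing with width $\kappa$ can raise the objective by a multiple of $\kappa\Theta$, because the curvature of $h$ may be concentrated at the point in question. It cannot be concentrated at most points of a line. If the widths are proportional to the displacement along that line, the cost falls to $\mathcal{O}(\kappa^2\Theta)$. This observation is the source of the acceleration.

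\begin{lemma}\label{lem:cheap}
Let $x,u\in C$, $r=|u-x|$ and $0<\kappa\le1/4$. There is $\tau\in[1/2,3/4]$ such that the point $w=x+\tau(u-x)$ satisfies $(w,\kappa r)\in Z$ and
\[
\Psi(w,\kappa r)\le(1-\tau)F(x)+\tau F(u)+8\kappa^2\Theta .
\]
\end{lemma}
\begin{proof}
For every $\tau\in[1/2,3/4]$, the numbers $w_i\pm\kappa r_i$ lie between $x_i$ and $u_i$. Hence $(w,\kappa r)\in Z$. By the symmetry of the nodes, $D_f\le D_h$ and \eqref{eq:tent2},
\[
\Phi(w,\kappa r)-f(w)=\frac1M\sum_lD_f(w+t_l\kappa r,w)\le\frac12\sum_i\int(\kappa r_i-|c-w_i|)_+\,\mu_i(dc).
\]
Draw $\tau$ uniformly from $[1/2,3/4]$. Coordinates with $r_i=0$ contribute nothing. If $r_i>0$, then $w_i$ is uniform on an interval of length $r_i/4$, so the integrand has mean at most $4\kappa^2r_i\le8\kappa^2$. Since $\mu_i([-1,1])\le2\theta_i$, the right side has mean at most $8\kappa^2\Theta$. Choose a $\tau$ for which it does not exceed its mean, and apply the convexity of $F$. \qed
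\end{proof}

\section{Accelerated Proximal Gradient on Segments}\label{sec:algo}

The two lemmas suggest keeping each width $s_i$ at least of order $\kappa|x_i-x_i^*|$, with $\kappa^2$ of the order of the current error. The point $x^*$ is unknown, but we show that a logarithmic barrier on $s$ enforces this relation on average.

Let $0<\epsilon<\Theta$, and let $\Delta\ge F(0)-F^*$. One such $\Delta$ is obtained by replacing $f$ in $F^*$ with its linearization at $0$. Set
\begin{equation}\label{eq:param}
\begin{gathered}
e_j=\Big(\frac78\Big)^j\Big(1+\frac\Delta\Theta\Big),\quad
\kappa_j=\min\Big\{\frac14,\sqrt{\frac{e_j}{128}}\Big\},\quad
K_j=\Big\lceil300\,(e_j\kappa_j^{1-\nu})^{-1/2}\Big\rceil,\\
J=\min\{j:~e_j\Theta\le\epsilon\},\qquad
M=\Big\lceil\max_{j<J}\sqrt{128K_j/e_j}\Big\rceil .
\end{gathered}
\end{equation}
We have not optimized the constants. Algorithm~\ref{algo} runs $J$ stages, each with a fixed norm.

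\begin{algorithm}
\caption{Accelerated proximal gradient on segments}\label{algo}
Initialize $z^0=(x^0,s^0)=(0,\one)$\;
\For{$j=0,\ldots,J-1$}{
$Z_j=\{(x,s)\in Z:~s\ge\frac12s^j+\kappa_j|x-x^j|\}$, and $z_0=\hat z_0=z^j$\;
\For{$k=1,\ldots,K_j$}{
$\alpha_k=2/(k+1)$, and $y_k=(1-\alpha_k)z_{k-1}+\alpha_k\hat z_{k-1}$\;
$\displaystyle\hat z_k=\argmin_{z=(x,s)\in Z_j}\Big\{g(x)+\inner{\nabla\Phi(y_k)}{z}-\frac{e_j}{32}\sum_i\theta_i\log s_i+\frac{24}k\|z-\hat z_{k-1}\|_{s^j}^2\Big\}$\;
$z_k=(1-\alpha_k)z_{k-1}+\alpha_k\hat z_k$\;}
$z^{j+1}=(x^{j+1},s^{j+1})=z_{K_j}$\;}
\Return $x^J$\;
\end{algorithm}

The set $Z_j$ is compact and convex, it contains $z^j$, and $s\ge s^j/2>0$ on it. Hence every step is well defined. For fixed $x_i$, the optimal $s_i$ is the positive root of a quadratic equation, clipped to an interval. Eliminating $s$ leaves the minimization of $g$ plus a known separable convex function, as in PGA-$\mathcal{B}$. For separable $g$, this splits into $n$ one-dimensional problems.

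In the analysis of a stage, we keep the gradient of the barrier rather than its value. This produces the second term on the left below.

\begin{lemma}\label{lem:stage}
For each stage $j$ and each $z'=(x',s')\in Z_j$ with $g(x')<\infty$,
\[
\Psi(z^{j+1})+\frac{e_j}{32}\sum_i\theta_i\frac{s_i'}{s_i^{j+1}}
\le\Psi(z')+\frac{e_j\Theta}{16}+\frac{48}{K_j^2}\|z'-z^j\|_{s^j}^2 .
\]
\end{lemma}
\begin{proof}
Write $\|\cdot\|=\|\cdot\|_{s^j}$, $K=K_j$, $\beta=e_j/32$, $\delta=4\Theta/M^2$, $A_k=k(k+1)/2$ and $\hat z_k=(\hat x_k,\hat s_k)$. On $Z_j$ we have $s_i^{\nu-1}\le2(s_i^j)^{\nu-1}$. Since $y_k\in Z_j$, Lemma~\ref{lem:smooth} gives
\[
D_\Phi(z_k,y_k)\le12\alpha_k^2\|\hat z_k-\hat z_{k-1}\|^2+\delta .
\]
Now $A_k\alpha_k=k$, $A_k(1-\alpha_k)=A_{k-1}$ and $A_k\alpha_k^2\le2$. By the convexity of $\Phi$ and $g$,
\begin{align*}
A_k\Psi(z_k)\le{}&A_{k-1}\Psi(z_{k-1})+k\big[\Phi(y_k)+\inner{\nabla\Phi(y_k)}{\hat z_k-y_k}+g(\hat x_k)\big]\\
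&+24\|\hat z_k-\hat z_{k-1}\|^2+A_k\delta ,
\end{align*}
where $A_0=0$. The optimality condition for $\hat z_k$ yields
\begin{align*}
&\inner{\nabla\Phi(y_k)}{\hat z_k-z'}+g(\hat x_k)-g(x')+\beta\sum_i\theta_i\Big(\frac{s_i'}{\hat s_{k,i}}-1\Big)\\
&\qquad\le\frac{24}k\big(\|z'-\hat z_{k-1}\|^2-\|z'-\hat z_k\|^2-\|\hat z_k-\hat z_{k-1}\|^2\big).
\end{align*}
Combine the two inequalities, use $\Phi(y_k)+\inner{\nabla\Phi(y_k)}{z'-y_k}\le\Phi(z')$, and sum over $k$. The result is
\[
A_K\big(\Psi(z_K)-\Psi(z')\big)+\beta\sum_{k=1}^Kk\sum_i\theta_i\Big(\frac{s_i'}{\hat s_{k,i}}-1\Big)\le24\|z'-z^j\|^2+KA_K\delta .
\]
Since $z_K=\sum_kk\hat z_k/A_K$, Jensen's inequality gives $\sum_kk/\hat s_{k,i}\ge A_K/s_i^{j+1}$. Divide by $A_K\ge K^2/2$, and note that $\beta\Theta+K\delta\le e_j\Theta/16$ by the choice of $M$. \qed
\end{proof}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{assum:main}, Algorithm~\ref{algo} returns a point with $F(x^J)-F^*\le\epsilon$. It uses
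\[
\mathcal{O}\Big((\Theta/\epsilon)^{(3-\nu)/4}+\log(1+\Delta/\Theta)\Big)
\]
rounds, each consisting of $M=\mathcal{O}((\Theta/\epsilon)^{(7-\nu)/8})$ gradient evaluations and one proximal subproblem. The implied constants are absolute.
\end{thm}
\begin{proof}
We show by induction that
\begin{flalign}\label{eq:inv}
\Psi(z^j)-F^*\le e_j\Theta,\qquad\sum_i\theta_i\frac{|x_i^*-x_i^j|}{s_i^j}\le\frac{57\Theta}{\kappa_j}.
\end{flalign}
For $j=0$, the first inequality follows from $\Psi(z^0)-F(0)\le\frac1M\sum_lD_h(t_l\one,0)\le\Theta$. The second is immediate.

Assume \eqref{eq:inv}, and write $e=e_j$, $\kappa=\kappa_j$ and $r=|x^*-x^j|$. Let $w$ be the point given by Lemma~\ref{lem:cheap} for $x=x^j$ and $u=x^*$, and set
\[
z'=(x',s'):=\tfrac12z^j+\tfrac12(w,\kappa r).
\]
Then $s'=\frac12s^j+\frac\kappa2r$ and $|x'-x^j|\le\frac38r$, so $z'\in Z_j$. Since $F(x^j)\le\Psi(z^j)$ and $\kappa^2\le e/128$,
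\[
\Psi(z')-F^*\le\tfrac12e\Theta+\tfrac12\big(\tfrac12e\Theta+8\kappa^2\Theta\big)\le\tfrac34e\Theta+\tfrac1{32}e\Theta .
\]

We next bound the distance to $z'$. As $|s_i'-s_i^j|\le\frac12\max\{r_i/4,s_i^j\}$, we have
\[
(x_i'-x_i^j)^2+(s_i'-s_i^j)^2\le\tfrac16r_i^2+\tfrac14(s_i^j)^2 .
\]
Moreover, $r_i\le2$ implies $r_i^2(s_i^j)^{\nu-1}\le4(r_i/s_i^j)^{1-\nu}$. The concavity of $b\mapsto b^{1-\nu}$ and \eqref{eq:inv} then give
\[
\|z'-z^j\|_{s^j}^2\le\tfrac23\Theta(57/\kappa)^{1-\nu}+\tfrac14\Theta\le57\,\Theta\kappa^{\nu-1}.
\]
Since $48\cdot57/300^2<1/32$, the last term in Lemma~\ref{lem:stage} is at most $e\Theta/32$. That lemma and $s'\ge\kappa r/2$ now yield
\[
\big(\Psi(z^{j+1})-F^*\big)+\frac{e\kappa}{64}\sum_i\theta_i\frac{r_i}{s_i^{j+1}}\le\frac78e\Theta .
\]
Both terms on the left are non-negative. This proves the first inequality in \eqref{eq:inv} for $j+1$, and it shows that $\sum_i\theta_ir_i/s_i^{j+1}\le56\Theta/\kappa$. Because $z^{j+1}\in Z_j$, we also have $|x_i^{j+1}-x_i^j|/s_i^{j+1}\le1/\kappa$. The second inequality follows from the triangle inequality and $\kappa_{j+1}\le\kappa$.

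Consequently, $F(x^J)-F^*\le\Psi(z^J)-F^*\le\epsilon$. By \eqref{eq:param},
\[
K_j\le1+\mathcal{O}\big(e_j^{-1/2}+e_j^{-(3-\nu)/4}\big).
\]
The numbers $e_j$ decrease geometrically and exceed $\epsilon/\Theta$ for $j<J$. Also, $J=\mathcal{O}(1+\log(1+\Delta/\Theta)+\log(\Theta/\epsilon))$. The bounds on $\sum_{j<J}K_j$ and $M$ follow. \qed
\end{proof}

With $\nu=0$, the theorem accelerates every kernel of Example~\ref{ex:any}, from the bound $\mathcal{O}(\Theta/k)$ of PGA-$\mathcal{B}$ to $\mathcal{O}(\Theta/k^{4/3})$. Of the kernel, the algorithm uses only the $n$ numbers $\theta_i$. The comparison concerns the worst case over the box: on a particular instance, $D_\ell(x^*,x_0)$ may be much smaller than $\Theta$.

\begin{example}[Linear Inverse Problems]\label{ex:inverse}
Let $f(x)=\phi(Ax)$. Then
\[
\nabla_x\Phi=A^\top\frac1M\sum_l\nabla\phi(Ax+t_lAs),\qquad
\nabla_s\Phi=A^\top\frac1M\sum_lt_l\nabla\phi(Ax+t_lAs).
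\]
A round thus needs two products with $A$ and two with $A^\top$, whatever the value of $M$. The proofs above also apply when the average over the nodes is replaced by the average over $t\in[-1,1]$, with $1/M=0$. If $\phi(b)=\sum_q\phi_q(b_q)$ and $\Gamma_q'=\phi_q$, this average has the closed form
\[
\Phi(x,s)=\sum_q\frac{\Gamma_q((Ax+As)_q)-\Gamma_q((Ax-As)_q)}{2(As)_q},
\]
extended by continuity. With explicit antiderivatives, a round then costs as much as a constant number of gradients.

As an instance, take Kullback--Leibler regression, where $\phi_q(b)=b\log(b/y_q)-b$ with $y_q>0$, and $A\ge0$ has no zero row or column. By the Cauchy--Schwarz inequality, $h-f$ is convex for $h(x)=\sum_ic_ix_i\log x_i$ with $c=A^\top\one$; compare \cite{BBT}. On the box of Example~\ref{ex:entropy}, the error is $\mathcal{O}(\inner cb\log(1/\rho)\,k^{-4/3})$ after the warm-up and $4k$ matrix--vector products.
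\end{example}

\section{Lower Bounds}\label{sec:lower}

A \emph{$(k,Q)$-algorithm} knows $h$ and $g$ and may be randomized. In each of $k$ rounds it selects at most $Q$ points of the domain, based on the earlier answers, and receives the values and gradients of $f$ at these points. It then returns a point $\hat x$ of the domain.

\subsection{A Maximum with Variable Smoothing}

For $d\in\RR$ and $w>0$, let
\[
\psi(d,w):=\max_{0\le p\le1}\{pd+(p-p^2)w\}=
\begin{cases}0,&d\le-w,\\(d+w)^2/(4w),&|d|\le w,\\d,&d\ge w.\end{cases}
\]
For numbers $d_j$ and widths $w_j>0$, define
\[
S_t(d,w):=\min_{\lambda\in\RR}\Big\{\lambda+\sum_{j=1}^t\psi(d_j-\lambda,w_j)\Big\}.
\]
Dots denote derivatives along a line $\tau\mapsto x+\tau v$.

\begin{lemma}\label{lem:max}
\begin{enumerate}
\item[(a)] We have $\max_{j\le t}d_j\le S_t(d,w)\le\max_{j\le t}(d_j+w_j)$ and
$|S_t(d,w)-S_t(d',w')|\le\max_{j\le t}(|d_j-d_j'|+|w_j-w_j'|)$.
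\item[(b)] If $d_t-d_j\ge w_t+w_j$ for all $t<j\le T$, then $S_T(d,w)=S_t(d,w)$.
\item[(c)] On an open convex set, let $d_j(x)$ be affine, let $w_j(x)>0$ be smooth and convex, and let $H$ be smooth. Suppose that along every line
\[
\sum_{j\le t}\Big(\frac{(|\dot d_j|+|\dot w_j|)^2}{2w_j}+\frac{\ddot w_j}4\Big)\le\ddot H .
\]
Then $P(x):=S_t(d(x),w(x))$ and $H-P$ are convex. In particular, $P$ has a locally Lipschitz gradient.
\end{enumerate}
\end{lemma}
\begin{proof}
The function of $\lambda$ that defines $S_t$ is non-increasing for $\lambda\le d_t-w_t$, and it equals $\lambda$ for large $\lambda$. Its minimum is therefore attained at some $\lambda\ge d_t-w_t$. Under the hypothesis of (b), the terms with $j>t$ vanish at this $\lambda$. They are always non-negative, so (b) follows.

In (a), the lower bound follows from $\psi(d,w)\ge d_+$, and the upper bound from the choice $\lambda=\max_j(d_j+w_j)$. Since $0\le p-p^2\le p$, we have $\psi(d',w')\le\psi(d+|d-d'|+|w-w'|,w)$. Shifting $\lambda$ then gives the Lipschitz estimate.

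For (c), note that $\psi$ is convex and non-decreasing in $w$. Thus $P$ is a partial minimum of a jointly convex function, and it is convex. The gradient of $\psi$ is locally Lipschitz. Along a line, the second derivative of $\psi(d,w)$ is almost everywhere either zero or, where $|d|\le w$,
\[
\frac1{2w}\Big(\dot d-\frac dw\dot w\Big)^2+\frac{w^2-d^2}{4w^2}\,\ddot w .
\]
Hence $H-\lambda-\sum_j\psi(d_j-\lambda,w_j)$ is convex in $x$ for each fixed $\lambda$. The supremum of these functions over $\lambda$ is $H-P$. \qed
\end{proof}

\subsection{Optimality on the Box}

\begin{thm}\label{thm:lower}
Let $\nu\in[0,1]$ and $k,Q\ge1$. There are a dimension $n=\mathcal{O}(k^5\log(2kQ))$ and a separable kernel $h$ with the following property. For every $(k,Q)$-algorithm, there is a function $f$ such that Assumption~\ref{assum:main} holds with $\theta_i=1/n$ and $g=0$, such that $F(0)-F^*\le1$, and such that with probability at least $9/10$,
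\[
F(\hat x)-F^*\ge\frac1{456}\,\big(52(k+1)\big)^{-4/(3-\nu)} .
\]
For $p=1+\nu\in(1,2]$, the same holds for the fixed kernel $\frac1n\sum_i|x_i|^p$, with $\theta_i=4/n$ and with $(p-1)/152$ in place of $1/456$.
\end{thm}
\begin{proof}
\emph{Step 1: the construction.} Put
\[
T=k+1,\quad N=52T,\quad\sigma=N^{-2/(3-\nu)},\quad a=\sigma^{(1+\nu)/2},\quad m=\lceil2\sigma^{-4}\log(30QT^2)\rceil ,
\]
and $n=mN$. These choices give $\sigma^2=a/N$ and $a\le1$. Let
\[
H(x)=\frac1n\sum_i\varphi(x_i),\qquad\varphi''(b)=1+\frac{a^2}{\sigma^2+b^2}.
\]

Arrange the coordinates in $m$ rows and $N$ columns. For each row $r$, draw a uniform permutation $\pi_r$ of the columns and uniform signs $\xi_{r,1},\ldots,\xi_{r,N}$, all independently. The $j$-th \emph{group} consists of the data $(\pi_r(j),\xi_{r,j})_{r\le m}$. It defines the vector
\[
X_j(x)=(\xi_{r,j}\,x_{r,\pi_r(j)})_{r\le m}\in\RR^m .
\]
Write $\avg$ for the average over rows, and set
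\begin{gather*}
y_j=\avg X_j,\qquad q_j=\sigma^2+\avg X_j^2,\\
d_j=-y_j-\frac{12j}N,\qquad w_j=\frac13\Big(\sqrt{a^2+q_j}-a\Big).
\end{gather*}
For $1\le t\le T$, define
\begin{gather*}
P_t=S_t(d,w),\qquad W_t(x)=\frac{\|x\|_2^2}{2n}-\frac1{2N}\sum_{j\le t}(y_j-\sigma^2)_+^2,\\
f_t=\sigma^2P_t+\psi\big(W_t-4\sigma^2-\sigma^2P_t,\ \sigma^2\big).
\end{gather*}
Thus $f_t$ is a smoothed maximum of $\sigma^2P_t$ and $W_t-4\sigma^2$, and it depends only on the first $t$ groups. The hard function will be a multiple of $f_T$. The wall $W_t$ conceals $P_t$ whenever the undiscovered coordinates are large.

On $C$ we have $|y_j|\le1$ and $w_j\le\sqrt{q_j}/3<1/2$. By Lemma~\ref{lem:max}(a),
\begin{flalign}\label{eq:range}
|P_t|<2\quad\text{on }C.
\end{flalign}

\emph{Step 2: $f_T$ and $19H-f_T$ are convex on $C$.} Consider a line with direction $v$. Put
\[
|v|_n^2=\|v\|_2^2/n,\qquad V_j=X_j(v),\qquad B_j=\avg(\varphi''(X_j)V_j^2).
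\]
Then $B_j\ge\avg V_j^2$ and $\ddot H=\frac1N\sum_{j\le N}B_j\ge|v|_n^2$. The function
\[
\frac1{\varphi''(b)}=\frac{\sigma^2+b^2}{a^2+\sigma^2+b^2}
\]
is concave in $b^2$, so $\avg(1/\varphi''(X_j))\le q_j/(a^2+q_j)$. By the Cauchy--Schwarz inequality and direct differentiation,
\[
\dot d_j^2\le\frac{q_jB_j}{a^2+q_j},\quad\dot w_j^2\le\frac{q_jB_j}{9(a^2+q_j)},\quad0\le\ddot w_j\le\frac{B_j}{3a},\quad w_j\ge\frac{q_j}{6\sqrt{a^2+q_j}} .
\]
It follows that
\[
\frac{(|\dot d_j|+|\dot w_j|)^2}{2w_j}+\frac{\ddot w_j}4\le\Big(\frac{16}3+\frac1{12}\Big)\frac{B_j}a\le\frac{6B_j}a .
\]
Since $\sigma^2/a=1/N$, Lemma~\ref{lem:max}(c) shows that $P_T$ and $6H-\sigma^2P_T$ are convex. Moreover, $|\dot d_j|+|\dot w_j|\le\frac43(\avg V_j^2)^{1/2}\le\frac43\sqrt N|v|_n$. Lemma~\ref{lem:max}(a) and $\sigma^2N=a\le1$ then give $\sigma^2|\dot P_T|\le\frac43\sigma|v|_n$.

Next, $|v|_n^2=\frac1N\sum_{j\le N}\avg V_j^2\ge\frac1N\sum_{j\le N}y_j(v)^2$. Consequently $W_T\ge0$ on $\RR^n$, and $0\le\ddot W_T\le|v|_n^2$ almost everywhere on the line. These two facts imply $\dot W_T^2\le2W_T|v|_n^2$.

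By the definition of $\psi$, the function $f_T$ is a maximum of convex combinations of $\sigma^2P_T$ and $W_T-4\sigma^2$, plus constants. It is therefore convex. Its gradient is locally Lipschitz, and almost everywhere on the line
\[
\ddot f_T\le\max\{\sigma^2\ddot P_T,\ddot W_T\}+\frac{(\dot W_T-\sigma^2\dot P_T)^2}{2\sigma^2}.
\]
The last term is present only where $|W_T-4\sigma^2-\sigma^2P_T|\le\sigma^2$. At such points of $C$, \eqref{eq:range} gives $W_T\le7\sigma^2$. The last term is then at most $\frac12(\sqrt{14}+\frac43)^2|v|_n^2\le13|v|_n^2$. Hence $\ddot f_T\le19\ddot H$.

\emph{Step 3: each round reveals at most one group.} Consider the modified run in which round $t$ is answered with $f_t$. Regard its output as a query of round $T$. Each query $x$ of round $t$ is determined by the random seed of the algorithm and the groups $1,\ldots,t-1$. So is
\[
\rho:=\frac1{N-t+1}\sum_{j=t}^N\avg X_j(x)^2 ,
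\]
which is the mean square of the coordinates outside those groups. Condition on the seed and on these groups. For each $j\ge t$, the entries of $X_j(x)$ are independent, lie in $[-1,1]$ and have mean zero. Also, $\avg X_j(x)^2$ has mean $\rho$. By Hoeffding's inequality, the event
\begin{flalign}\label{eq:good}
|y_j(x)|<\sigma^2\quad\text{and}\quad\avg X_j(x)^2<\rho+\sigma^2
\end{flalign}
fails with probability at most $3e^{-m\sigma^4/2}\le1/(10QT^2)$. With probability at least $9/10$, it therefore holds for every round $t\le T$, every query of that round, and every $j\in\{t,\ldots,T\}$.

Assume this, and let $x$ be a query of round $t$. We claim that $f_T=f_t$ near $x$. By \eqref{eq:good}, $W_T=W_t$ near $x$. If $W_t(x)>7\sigma^2$, then \eqref{eq:range} shows that both $f_T$ and $f_t$ equal $W_t-4\sigma^2$ near $x$.

Suppose instead that $W_t(x)\le7\sigma^2$. We have $\avg X_j^2\ge(y_j-\sigma^2)_+^2$ for $j<t$, and $y_t<\sigma^2$. Hence
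\[
W_t(x)\ge\frac{N-t+1}{2N}\,\rho\ge\frac\rho4 ,
\]
so $\rho\le28\sigma^2$. For $t\le j\le T$, we obtain $q_j\le30\sigma^2$ and $w_j\le q_j/(6a)\le5/N$. Since $\sigma^2\le1/N$, each $j$ with $t<j\le T$ satisfies
\[
d_t-d_j>\frac{12}N-2\sigma^2\ge\frac{10}N\ge w_t+w_j .
\]
The strict inequality persists near $x$, so $P_T=P_t$ there by Lemma~\ref{lem:max}(b). This proves the claim. By induction on the rounds, the run on $f_T$ coincides with the modified run.

\emph{Step 4: the gap.} On the event of Step 3,
\[
f_T(\hat x)\ge\sigma^2P_T(\hat x)\ge\sigma^2d_T(\hat x)\ge-\sigma^2\,\frac{1+12T}N\ge-\frac{\sigma^2}4 .
\]
Let $u\in C$ be the point with $X_j(u)=\one$ for $j\le T$ and $X_j(u)=0$ for $j>T$. Then $W_T(u)\le\sigma^2$, and $P_T(u)\le-1/2$ by Lemma~\ref{lem:max}(a). By \eqref{eq:range}, the $\psi$-term of $f_T$ vanishes at $u$, so $f_T(u)\le-\sigma^2/2$. The gap at $\hat x$ is therefore at least $\sigma^2/4$. Averaging over the groups gives one fixed $f_T$ for which this happens with probability at least $9/10$. The $\psi$-term also vanishes at $0$, so $f_T(0)-\min_Cf_T\le4\sigma^2\le1$.

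It remains to normalize. We may take $\varphi'(b)=b+\sigma^\nu\arctan(b/\sigma)$, which satisfies
\[
|\varphi'(b)-\varphi'(c)|\le(2+\pi)|b-c|^\nu\quad\text{on }[-1,1].
\]
The first assertion follows with $h=H/6$ and $f=f_T/114$.

For the second, let $p=1+\nu>1$. The inequality $\sigma^{1+\nu}|b|^{1-\nu}\le\sigma^2+b^2$ gives $\varphi''(b)\le2|b|^{\nu-1}$ for $0<|b|\le1$. Hence $\frac1n\sum_i|x_i|^p-\frac\nu2H$ is convex on $C$, and we take $f=\nu f_T/38$. \qed
\end{proof}

Rescaling the objective and combining the two theorems identifies the complexity.

\begin{coro}
Consider the problems that satisfy Assumption~\ref{assum:main} with given $\nu$ and $\Theta$, and with $F(0)-F^*\le\Theta$. The least number of rounds that guarantees accuracy $\epsilon$ in every dimension, using batches whose size does not depend on the dimension, is of order $(\Theta/\epsilon)^{(3-\nu)/4}$ as $\epsilon\to0$.
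\end{coro}

Theorem~\ref{thm:lower} includes ordinary sequential algorithms, for which $Q=1$. Thus no first-order method attains a dimension-free rate $\mathcal{O}(1/k^2)$ relative to the explicit kernel $\frac1n\sum_i|x_i|^p$ with $1<p<2$, even on a cube.

\subsection{Batching Does Not Help on the Simplex}

The next result extends the deterministic sequential lower bound of \cite{AO} to randomized algorithms with batches, at the cost of a larger dimension.

\begin{proposition}\label{prop:simplex}
Let $T=k+1$ and $n\ge200QT^4+T$. Let the domain be the unit simplex in $\RR^n$, with $g=0$ and $h(x)=\sum_ix_i\log x_i$. For every $(k,Q)$-algorithm there is a differentiable convex $f$, with $h-f$ convex, such that $f(\hat x)-\min f\ge1/(9T)$ with probability at least $9/10$.
\end{proposition}
\begin{proof}
Draw distinct indices $i_1,\ldots,i_T$ uniformly, and put
\[
\eta=\frac1{20T^2},\qquad d_j=-x_{i_j}-3j\eta,\qquad w_j=\tfrac12(x_{i_j}+\eta),\qquad P_t=S_t(d,w).
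\]
By Lemma~\ref{lem:max}(c), the function $P_T$ is convex and differentiable on $\{x>-\eta\one\}$, and $\frac94h-P_T$ is convex on the simplex.

Consider the run in which round $t$ is answered with $P_t$, and regard its output as a query of round $T$. A query has at most $1/\eta$ coordinates of size $\eta$ or more. Hence, except with probability $QT^2/(\eta(n-T))\le1/10$, every query of each round $t$ satisfies $x_{i_j}<\eta$ for all $j\ge t$. In that case $d_t-d_j>2\eta>w_t+w_j$ for $j>t$. By Lemma~\ref{lem:max}(b), $P_T=P_t$ near the query, so this is also the run on $P_T$.

Its output satisfies $P_T(\hat x)\ge d_T(\hat x)\ge-4T\eta$. The uniform distribution $u$ on $\{i_1,\ldots,i_T\}$ satisfies $P_T(u)\le-1/(2T)+\eta/2$. The gap is therefore at least $1/(4T)$. Take $f=\frac49P_T$ and average over the indices. \qed
\end{proof}

PGA-$\mathcal{B}$ has error at most $(\log n)/k$ on this class. It thus remains optimal on the simplex, up to a logarithm, against batches of size polynomial in $k$.

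\section{Conclusion}\label{sec:conclude}

For separable kernels on a box, the convexity of $h-f$ permits a rate faster than $1/k$, with no symmetry, scaling or strong convexity condition on the kernel. In terms of the Bregman diameter, the optimal dimension-free rate is $k^{-4/3}$ in $k$ parallel rounds. It improves to $k^{-4/(3-\nu)}$ under H\"older continuity of the scalar derivatives.

Two questions are not resolved here. First, Algorithm~\ref{algo} saves rounds and matrix--vector products, but not black-box gradient evaluations. With one such evaluation per round, the optimal exponent over all separable kernels lies between $1$ and $4/3$, and we do not know its value. Second, our constant is a diameter rather than the distance $D_h(x^*,x_0)$. For Burg's entropy near the boundary the two differ greatly, and a different argument would be needed.

\end{document}
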